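# Weighted Median Selection for Parallel Inference: The Exact Error Exponent under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The *message* algorithm of Wang, Peng and Dunson selects features on $m$ subsets of the data and keeps those that win a majority. With heavy-tailed errors, its failure probability is exponentially small in $m$. We determine the best possible exponent, including its leading constant, for arbitrary fixed designs and moment conditions on the errors. We then attain it with one round of voting, in which each machine sends a model and a single integer weight. After a random partition, the weighted median model has asymptotically the same exponent as the best full data procedure, provided the exponent per machine exceeds the sparsity by logarithmic factors. No eigenvalue or irrepresentable condition is needed. In contrast, every unweighted median loses at least half of the exponent as $m$ grows. For well-conditioned designs and small signals, a polynomial time Lasso version attains the exact Gaussian exponent under finite variance alone.

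## 1 Introduction

Voting is an inexpensive way to select features from data stored on many machines. Wang, Peng and Dunson [1] split $n$ observations on $p$ features into $m$ subsets, run Lasso or a generalized information criterion (GIC) on each, and take the median of the inclusion indicators. Chen and Xie [2] give a related scheme. The main theorem of [1] makes each subset just large enough to be correct with probability $3/4$ and deduces the failure bound $e^{-m/24}$. For $p\asymp n^\alpha$ and errors with $2k$ moments, the exponent in the Lasso case has order $n^{1-\alpha/\{k(\tau-\iota)\}}$, where $\tau$ and $\iota$ describe the signal and the sparsity. This leaves open what the best exponent is, and whether a vote can reach it.

Later work has mainly lowered the signal needed for consistency. Averages of debiased estimators [3, 4] and votes on signs [5] reach the full data signal order when $m$ is not too large. Fonseca and Nadler [6] use sublinear messages and obtain failure probability $(s+1)/p$ for $s$-sparse signals and Gaussian errors. Chang et al. [7] prove estimation bounds for signed voting in quantile regression. For heavy tails, Huber regression [8, 9, 10] and median-of-means selection [11] recover Gaussian rates up to constants. These results do not identify the optimal selection exponent under moment conditions. To our knowledge it has not been identified even for $m=1$.

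We show that, when only a variance bound $\sigma^2$ is available, the optimal exponent is
$$
\mathcal E=\inf_v\ \frac12\sum_{t=1}^n\log\Big(1+\frac{(x_t^Tv)^2}{4\sigma^2}\Big).
$$
Here $x_t$ is the $t$-th feature vector, and $v$ ranges over differences of admissible coefficient vectors with different supports. An analogous formula holds for any finite list of moment bounds, including lists that allow infinite variance. The minimax error probability is $e^{-(1+o(1))\mathcal E}$, and a weighted vote with $O(s\log p+\log n)$ bits per machine attains it whenever $\mathcal E/m$ exceeds $s$ by logarithmic factors. For constant signals and regular designs, the exponent becomes linear in $n$, regardless of $\alpha$ and $k$.

Several ingredients are borrowed. Attaching reliabilities to local decisions is the idea of Forney's generalized minimum distance decoding [12]. Our pairwise comparisons follow the Le Cam–Birgé approach, as developed in [13, 14, 15]. For a scalar mean, Catoni [16] obtains the Gaussian constant under finite variance, and van Parys and Zwart [17] attain the Hellinger exponent over symmetric moment classes by convex duality. The extremal affinity under a variance constraint is due to Nishiyama [18]. Lemma 1 reproves the scalar facts we need, and we claim no novelty for it. The new steps preserve the exact constant over an unbounded sparse parameter set, through a random partition of an arbitrary design, and in polynomial time.

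Section 2 describes the algorithm and Section 3 states the theorems. Section 4 compares exponents in examples, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Parallelized framework

Let $Y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix with rows $x_t^T$ and $n,p\ge2$. Write $S=\operatorname{supp}\beta$. For $1\le s\le p$ and $a>0$, define
$$
\Theta=\{b:\ |\operatorname{supp}b|\le s,\ |b_j|\ge a\text{ for }j\in\operatorname{supp}b\},
$$
$$
V=\{b'-b:\ b,b'\in\Theta,\ \operatorname{supp}b\ne\operatorname{supp}b'\}.
$$
The rows are divided into subsets $I_1,\dots,I_m$ of size $N=n/m$, with designs $X^{(i)}$.

Fix a finite nonempty set $Q\subset(1,\infty)$ and numbers $\sigma_q>0$. Let $\mathcal P$ be the class of laws with
$$E\epsilon=0,\qquad E|\epsilon|^q\le\sigma_q^q\quad(q\in Q).$$
The errors in [1] correspond to $Q=\{2,2k\}$. We write $\sigma=\sigma_2$ when $2\in Q$, and put $\bar q=\max Q$ and $\sigma_*=\min_q\sigma_q$.

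Let $A(P,P')=\int\sqrt{dP\,dP'}$ be the Hellinger affinity, and set
$$
h(u)=-\log\sup_{\epsilon\sim\mathcal P}A\big(\operatorname{law}(\epsilon-|u|),\operatorname{law}(|u|-\epsilon)\big).
$$
The full data and subset exponents are
$$
\mathcal E=\inf_{v\in V}\sum_{t=1}^nh(x_t^Tv/2),\qquad
\mathcal E_i=\inf_{v\in V}\sum_{t\in I_i}h(x_t^Tv/2).
$$
By Lemma 1, for each $u\ge0$ there is an odd nondecreasing function $\phi_u$, with $\phi_0=0$, such that
$$
Ee^{\phi_u(\epsilon-u)}\le e^{-h(u)}\quad\text{for every law in }\mathcal P.\tag{1}
$$
For $Q=\{2\}$ these functions are explicit:
$$
h(u)=\tfrac12\log(1+u^2/\sigma^2),\qquad
\phi_u(r)=\operatorname{arsinh}\frac{ur}{\sigma\sqrt{\sigma^2+u^2}}.\tag{2}
$$

Each machine gives a score $R_i(M)$ to every model $M$ with $|M|\le s$. As in [1], there is an $\ell_0$ version and an $\ell_1$ version.

**The $\ell_0$ score.** For $b,b'\in\Theta$, put $u_t=x_t^T(b'-b)/2$. Let $\bar u_t$ be the least $u\ge0$ with $h(u)=\lfloor Nh(u_t)\rfloor/N$. Define
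$$
T_i(b,b')=\sum_{t\in I_i}\operatorname{sgn}(u_t)\,\phi_{\bar u_t}\Big(y_t-x_t^T\frac{b+b'}2\Big),
$$
$$
R_i(M)=\inf_{b\in\Theta:\ \operatorname{supp}b=M}\ \ \sup_{b'\in\Theta:\ \operatorname{supp}b'\ne M}T_i(b,b').
$$
The statistic $T_i$ is a robust difference of residual sums of squares. The weight cap is $W_i=\lceil\mathcal E_i\rceil$.

**The Lasso score.** Scale the responses so that $\sigma=1$. In this paragraph $(Y,X)$ denotes the data of one subset. Let $Z=[\mathbf 1,X]$, with columns indexed by $0,\dots,p$, and let $\delta^2=a^2+s\log p/N$. The constants $\omega,C_0,s_0,r_0$ depend only on the constants $\kappa,K$ of condition A.4 below.

1. Minimize over $\theta$ the average Huber loss of $Y-Z\theta$, with threshold $\omega$, plus $2C_0\delta\|\theta\|_1/\sqrt s$. Let $\hat\beta$ be the fitted slopes and $\hat e=Y-X\hat\beta$.
2. Form the pseudo-responses $\tilde Y=X\hat\beta+\arctan(\hat e)/\hat c$, where $\hat c=N^{-1}\sum_t(1+\hat e_t^2)^{-1}$.
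3. Start from $F=\emptyset$ and put $\lambda=\kappa^2a/16$. Minimize
$$\frac1{2N}\|\tilde Y-Z\theta\|_2^2+\lambda\sum_{j\ge1,\,j\notin F}|\theta_j|,$$
and reset $F=\{j\ge1:|\theta_j|>a/2\}$. Do this $\lceil\log_2(2s)\rceil$ times. The pilot sign vector is $(\operatorname{sgn}(\theta_j)1_{j\in F})_{j\ge1}$. If $s<s_0$, use the zero vector instead.
4. List all sign vectors $\eta\in\{-1,0,1\}^p$ with at most $s$ nonzero entries and Hamming distance at most $r_0$ from the pilot. For each unordered pair $\eta,\eta'$ with different supports, choose $b,b'\in\Theta$ with these signs minimizing $\|X(b'-b)\|_2$, by a rule that does not use $Y$. With $g=X(b'-b)/2$, put
$$T_i(\eta,\eta')=g^TX\Big(\hat\beta-\frac{b+b'}2\Big)+\sum_t\operatorname{arsinh}(g_t\hat e_t).$$

Now $R_i(M)$ is the minimum, over listed $\eta$ with support $M$, of the maximum of $T_i(\eta,\eta')$ over listed $\eta'$ with another support. We use $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. The cap is $W_i=\lceil K^2Na^2\rceil$. Step 2 uses Huber's pseudo-observations [19], and step 3 is Zhang's multi-stage convex relaxation [20].

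In both versions $T_i$ is antisymmetric, so
$$
-R_i(M')\le R_i(M)\qquad(M\neq M').\tag{3}
$$
In particular, at most one model has a negative score.

> **Algorithm 1 (weighted median selection).**
> 1. If some $M$ has $R_i(M)<0$, machine $i$ sends $M_i=M$ and $w_i=\min\{W_i,\lfloor-R_i(M)\rfloor\}$. Otherwise it sends $M_i=\emptyset$ and $w_i=0$.
> 2. The center forms $\hat M=\{j:\sum_{i:\,j\in M_i}w_i>\frac12\sum_iw_i\}$, and replaces it by $\emptyset$ if $|\hat M|>s$.
> 3. If coefficients are wanted, each machine fits least squares on $\hat M$, and the center returns the average $\bar\beta$, as in [1].

## 3 Theory

We use the following conditions. Each theorem states which ones it needs.

**A.1 Signal.** $\beta\in\Theta$.

**A.2 Errors.** The $\epsilon_t$ are independent, with possibly different laws in $\mathcal P$.

**A.3 Polynomial size.** $s\le n$ and $a\max_{t,j}|x_{tj}|\le\sigma_*n^B$ for a constant $B\ge0$.

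**A.4 (Lasso) Regularity.** The errors are i.i.d. with mean zero and variance at most $\sigma^2$. Write $\|z\|_{(r)}=(N^{-1}\sum_t|z_t|^r)^{1/r}$ and $\|u\|_*=\|u\|_2+\|u\|_1/\sqrt s$. There are constants $\kappa,K>0$ such that each $Z=[\mathbf 1,X^{(i)}]$ satisfies

- $\|Zu\|_{(4)}\le K\|u\|_*$ for all $u$;
- $\|Zu\|_{(2)}\ge\kappa\|u\|_2$ whenever $\|u\|_1\le7\sqrt s\|u\|_2$.

**A.5 Estimation.** The error variances are at most $\sigma^2$. Each matrix $X^{(i)T}X^{(i)}/N$ has diagonal entries at most $V_1$. Its principal submatrix on $S$ has eigenvalues at least $V_2>0$, and all its principal submatrices of order at most $s$ have eigenvalues at least $V_3>0$.

Appendix B verifies A.4 for correlated Gaussian features. Condition A.5 is used only for the mean square error.

**Theorem 1 ($\ell_0$).** *Assume A.1 and A.2. For every design and every partition, Algorithm 1 with the $\ell_0$ score satisfies $P(\hat M\ne S)\le e^{-J}$, where*
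$$
J=\sum_{i=1}^m(\mathcal E_i-D_i),\qquad D_i=2s\log\{200pN^2(s+\mathcal E_i)\}.
$$
*If A.5 also holds, then with $W=\max_iW_i$,*
$$
E\|\bar\beta-\beta\|_2^2\le\frac{\sigma^2s}{V_2n}
+e^{2W-J}\Big\{\Big(2+\frac{4sV_1}{V_3}\Big)\|\beta\|_2^2+\frac{4\sigma^2}{V_3}\Big\}.\tag{4}
$$

The next theorem shows that this exponent is optimal for each individual design. Let $\operatorname{Err}(\tilde M)$ be the supremum of $P(\tilde M\ne S)$ under A.1 and A.2. Put
$$\Lambda=\log(2s)\log n,\qquad \Delta=s\Lambda\log(pn).$$

**Theorem 2 (Exact exponent).** *Assume A.3. There is a constant $C$, depending only on $\bar q$ and $B$, for which the following hold.*

*(i) Every selector $\tilde M$ based on the full data satisfies*
$$\operatorname{Err}(\tilde M)\ge\exp\big\{-\mathcal E-C\sqrt{\Lambda(\mathcal E+1)}\big\}.$$

*(ii) With probability at least $1-1/n$ over a uniformly random partition, Algorithm 1 with the $\ell_0$ score satisfies*
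$$\operatorname{Err}(\hat M)\le\exp\big\{-\mathcal E+C\sqrt{m\Delta\mathcal E}\big\}.$$
*Selection uses $O(s\log p+\log n)$ bits per machine. Hence, if $m\Delta=o(\mathcal E)$, both $\operatorname{Err}(\hat M)$ and the full data minimax error equal $e^{-(1+o(1))\mathcal E}$.*

*(iii) Suppose $m\Delta=o(\mathcal E)$ and $m$ is odd. On the same partitions, the unweighted median $\tilde M$ of arbitrary subset selectors satisfies*
$$\operatorname{Err}(\tilde M)\ge\exp\Big\{-\Big(\frac{m+1}{2m}+o(1)\Big)\mathcal E\Big\}.$$

For the Lasso version, define the Gaussian exponents
$$
G=\inf_{v\in V}\frac{\|Xv\|_2^2}{8\sigma^2},\qquad G_i=\inf_{v\in V}\frac{\|X^{(i)}v\|_2^2}{8\sigma^2}.
$$

**Theorem 3 (Lasso).** *Assume A.1 and A.4 along a sequence of problems with*
$$
a/\sigma\to0,\qquad \log p=o(Na^2/\sigma^2),\qquad s\log p\le Na/\sigma.\tag{5}
$$

*(i) Algorithm 1 with the Lasso score solves polynomially many convex quadratic programs. Uniformly over the signal and the error law, it satisfies $P(\hat M\ne S)\le e^{-J}$ with*
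$$J=(1-o(1))\sum_iG_i\ \ge\ (1-o(1))\frac{\kappa^2na^2}{8\sigma^2}.$$
*The bound (4) holds with this $J$, $V_1=4K^2$ and $V_2=V_3=\kappa^2$.*

*(ii) Suppose also that $\Delta=o(N)$. For all partitions satisfying A.4, outside a set of probability $1/n$ under the uniform distribution, $J=(1-o(1))G$. No full data selector has worst-case error below $e^{-(1+o(1))G}$, even if the errors are known to be i.i.d. $N(0,\sigma^2)$.*

Theorem 3 needs no irrepresentable condition and no moment beyond the second. It also allows $Na^2/\sigma^2\ll s$, which the requirement $\iota<\tau$ of [1] excludes.

## 4 Examples

The comparisons in this section are analytical.

### 4.1 The original scaling

At the subset level, the conditions of [1] read $s\le c_1N^\iota$ and $a=c_2N^{-(1-\tau)/2}$, with $\iota<\tau\le1$. Suppose that, for some constant $\kappa>0$, every subset and every $2s$-sparse $v$ satisfy
$$
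\#\{t\in I_i:|x_t^Tv|\ge\kappa\|v\|_2\}\ge\kappa N.\tag{6}
$$
Take $Q=\{2\}$. By (2), $\mathcal E_i\ge cN^\tau$. If $\log p=o(N^{\tau-\iota})$, then $D_i=o(\mathcal E_i)$, and Theorem 1 gives
$$P(\hat M\ne S)\le\exp(-c'mN^\tau).$$
This multiplies the exponent of [1] by the order $N^\tau$. It also allows $p$ to be exponential, rather than polynomial, in a power of $N$.

### 4.2 Gaussian features and constant signals

Let the entries of $X$ be independent standard normal variables. Fix $a$ and $\sigma$, take $Q=\{2\}$, and suppose $s\log(pN)+\log m=o(N)$. By Theorem 1, Theorem 2(i) and Appendix B, both Algorithm 1 and the best full data selector satisfy
$$
-\frac1n\log\operatorname{Err}\ \longrightarrow\ \frac12E\log\Big(1+\frac{a^2\zeta^2}{4\sigma^2}\Big),\qquad\zeta\sim N(0,1),
$$
in probability over $X$. The limit is strictly below the Gaussian value $a^2/(8\sigma^2)$. Thus knowing only the variance lowers the exponent, while distributing the data does not.

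### 4.3 Concentrated features

Let $p\le N$, and let each $X^{(i)}$ be $\sqrt N I_p$ padded with zero rows. This design meets the conditions of [1]. Here $\mathcal E=mh(a\sqrt N/2)=O(m\log N)$ for bounded $a$ and fixed moment bounds. By Theorem 2(i), the gain in Section 4.1 is therefore impossible without some condition such as (6).

The old guarantee can always be retained. A machine whose selector errs with probability at most $1/4$ may send that model with weight one. Its factor in Lemma 2 is at most $e/4+3/(4e)<e^{-1/24}$. Under the hypotheses of [1], choosing between the two rules from the design gives the exponent $\sum_i\max\{1/24,\mathcal E_i-D_i\}$.

## 5 Discussion and conclusion

One integer attached to each vote lets the median model reach the full data error exponent. The design can be arbitrary because $h$ grows only logarithmically. No row then carries much of the exponent, and a random partition divides it evenly.

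The results have limits. They concern subsets large enough to identify the model, and they do not improve the thresholds of [3–6] for weaker signals. The procedures use $a$, $s$ and the moment bounds, much as the tuning in [1] uses the signal level. The $\ell_0$ score is not computationally efficient, and the degree of the polynomial in Theorem 3 depends on $\kappa$ and $K$. Finally, the lower bound in Theorem 2 uses errors whose laws vary with the row. For i.i.d. errors, we have proved sharpness only in the regime of Theorem 3.

## Appendix A: Proof of Theorems 1, 2 and 3

Define the signed vote $\xi_i=-w_i$ if $M_i=S$, and $\xi_i=w_i$ otherwise. The theorems rest on seven lemmas.

**Lemma 1 (One observation).** *The function $h$ is continuous and nondecreasing on $[0,\infty)$. It satisfies $h(u)\le4u^2/\sigma_*^2$ for $0\le u\le\sigma_*/4$, and $h(u)\le h(u')+\bar q\log(u/u')$ for $u\ge u'>0$. Odd nondecreasing functions satisfying (1) exist, and (2) holds for $Q=\{2\}$.*

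**Lemma 2 (Weighted median and averaging).** *For both scores,*
$$e^{\xi_i}\le e^{-W_i}+e^{1+R_i(S)}.\tag{7}$$
*If $\prod_iEe^{\xi_i}\le e^{-J}$, then $P(\hat M\neq S)\le e^{-J}$, and (4) holds under A.5.*

**Lemma 3 (Counting).** *Let $I$ be a set of $N'$ rows, and let $L\geq1$ be an integer. Put $\ell_t(v)=\operatorname{sgn}(x_t^Tv)\lfloor N'h(x_t^Tv/2)\rfloor$. As $v$ ranges over the $2s$-sparse vectors, the vector $(\ell_t(v))_{t\in I}$, with entries clipped to $[-L,L]$, takes at most $(5pN'L)^{2s}$ values.*

**Lemma 4 (The $\ell_0$ vote).** *Under A.1 and A.2, $Ee^{\xi_i}\le e^{D_i-\mathcal E_i}$.*

**Lemma 5 (Bounded representatives).** *Under A.3 there is an integer $1\le\Lambda_0\le C\Lambda$ with the following property. For every $v\in V$, some $v'\in V$ satisfies*
$$h(x_t^Tv'/2)\le\min\{\Lambda_0,\ h(x_t^Tv/2)+1/n\}\quad\text{for all }t.$$

**Lemma 6 (Random partition).** *Under A.3, with probability at least $1-1/n$ over the partition, $\mathcal E_i\ge\mathcal E/m-C\sqrt{\Delta\mathcal E/m}$ for all $i$.*

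**Lemma 7 (The Lasso vote).** *Under A.1, A.4 and (5), $Ee^{\xi_i}\le e^{-(1-o(1))G_i}$, uniformly over the subset, the signal and the error law.*

Theorem 1 follows from Lemmas 2 and 4. Theorems 2 and 3 are deduced after the proofs of the lemmas.

### Proof of Lemma 1

Put $\rho=e^{-h}$ and let $0<\theta\le1$. If $\epsilon$ has law in $\mathcal P$, so does $\theta\epsilon$. Affinity is invariant under scaling, so $\rho(\theta u)\ge\rho(u)$.

Conversely, consider the variable equal to $\epsilon/\theta$ with probability $\theta^{\bar q}$ and to $0$ otherwise. Its law is also in $\mathcal P$. Keeping only the first mixture component in the affinity gives $\rho(u)\ge\theta^{\bar q}\rho(\theta u)$. This is the logarithmic bound.

For $u\le\sigma_*/4$, let $r$ take the values $\pm\sigma_*/2$ and have mean $-u$. Then $\epsilon=r+u$ has law in $\mathcal P$, so $\rho(u)\ge(1-4u^2/\sigma_*^2)^{1/2}$. The quadratic bound follows. The three bounds together give continuity.

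We next prove (1). If $\rho(u)=1$, take $\phi_u=0$. Otherwise, let $\Psi(z)$ be the supremum of the affinity defining $\rho(u)$ under the constraints $E\epsilon=z_0$ and $E|\epsilon|^q\le z_q$ for $q\in Q$. Affinity is jointly concave, so $\Psi$ is concave. Constant variables $\epsilon$ show that $(0,(\sigma_q^q)_q)$ is interior to its domain. Hence $\Psi$ has a supergradient $(c_0,(c_q)_q)$ there, and $c_q\ge0$ for $q\in Q$ by monotonicity. Define the convex function
$$f(r)=\rho(u)+c_0(r+u)+\sum_{q\in Q}c_q(|r+u|^q-\sigma_q^q).$$
Then $Ef(\epsilon-u)\le\rho(u)$ on $\mathcal P$. The supergradient inequality also gives $A(\operatorname{law}r,\operatorname{law}(-r))\le Ef(r)$ for every finitely supported $r$.

Taking $r=0$ gives $f(0)\ge1$. Taking $r$ supported on $\pm b$, with $b>0$, gives
$$2\sqrt{\gamma(1-\gamma)}\le\gamma f(b)+(1-\gamma)f(-b)\qquad(0\le\gamma\le1).$$
Therefore $f>0$ and $f(b)f(-b)\ge1$. Taking $\epsilon=0$ gives $f(-u)\le\rho(u)<f(0)$, so by convexity $f$ increases on $[0,\infty)$. It follows that $\phi_u(r)=\operatorname{sgn}(r)\log f(|r|)$ is odd and nondecreasing, with $e^{\phi_u}\le f$. This proves (1).

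Finally, let $Q=\{2\}$ and scale to $\sigma=1$. Put $b=\sqrt{1+u^2}$ and $r=\epsilon-u$, so that $Er=-u$ and $Er^2\le b^2$. Since $e^{\operatorname{arsinh}z}=z+\sqrt{1+z^2}$, Jensen's inequality gives
$$Ee^{\operatorname{arsinh}(ur/b)}\le-u^2/b+b=1/b.$$
By Cauchy–Schwarz and oddness, the left side is at least $A(\operatorname{law}r,\operatorname{law}(-r))$. This affinity equals $1/b$ when $r$ takes the values $\pm b$. Thus (2) holds. ∎

### Proof of Lemma 2

If $R_i(S)<0$, then $\xi_i\le\max\{-W_i,R_i(S)+1\}$. If another model $M$ has a negative score, then $\xi_i\le-R_i(M)\le R_i(S)$ by (3). If no model does, then $\xi_i=0\le R_i(S)$. This proves (7).

When $\sum_i\xi_i<0$, more than half of the total weight is on $S$, so $\hat M=S$. Independence and Markov's inequality give $P(\hat M\ne S)\le e^{-J}$. Since $|\xi_i|\le W$, they also give
$$P(\hat M\ne S\mid\epsilon^{(i)})\le e^W\prod_{l\ne i}Ee^{\xi_l}\le e^{2W-J}.\tag{8}$$

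On $\{\hat M=S\}$, the estimator $\bar\beta$ coincides with the average of the $m$ independent unbiased least squares fits on $S$. That average has unconditional mean square error at most $\sigma^2s/(V_2n)$.

On any model of size at most $s$, the $i$-th fit has squared norm at most $\|Y^{(i)}\|_2^2/(NV_3)$. Since $\|X^{(i)}\beta\|_2^2\le NsV_1\|\beta\|_2^2$, we always have
$$
\|\bar\beta-\beta\|_2^2\le\Big(2+\frac{4sV_1}{V_3}\Big)\|\beta\|_2^2+\frac4{nV_3}\sum_i\|\epsilon^{(i)}\|_2^2.
$$
Multiply by $1_{\hat M\ne S}$ and apply (8) to each term. This gives (4). ∎

### Proof of Lemma 3

Let $\alpha_l$ be the least $u\ge0$ with $h(u)\ge l/N'$, omitting any level that is never reached. Restrict $v$ to a fixed set of $d=\min(2s,p)$ coordinates. The clipped vector is determined by the signs of the at most $2N'L$ affine functions $x_t^Tv/2\pm\alpha_l$, $1\le l\le L$.

Let $F(k,d)$ be the largest number of sign vectors, zeros included, of $k$ affine functions on $\mathbb R^d$. Adding one hyperplane gives $F(k,d)\le F(k-1,d)+2F(k-1,d-1)$. By induction, $F(k,d)\le(2k+1)^d$. There are at most $p^{2s}$ coordinate sets, and the claim follows. ∎

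### Proof of Lemma 4

The statistic $T_i$ is continuous in $(Y,b,b')$ on each of countably many sets defined by linear equalities and inequalities. Its inner supremum is therefore Borel, and $R_i$ is universally measurable.

Take $b'\in\Theta$ with support different from $S$. Put $v=b'-\beta$ and $u_t=x_t^Tv/2$. Oddness, monotonicity and $\bar u_t\le|u_t|$ give
$$
T_i(\beta,b')=\sum_{t\in I_i}\phi_{\bar u_t}\big(\operatorname{sgn}(u_t)\epsilon_t-|u_t|\big)
\le\sum_{t\in I_i}\phi_{\bar u_t}\big(\operatorname{sgn}(u_t)\epsilon_t-\bar u_t\big).
$$
The right side depends on $v$ only through the vector $\ell=\ell(v)$ of Lemma 3, with $I=I_i$. The class $\mathcal P$ is closed under reflection. By (1), the exponential of the right side thus has mean at most $e^{-\|\ell\|_1/N}$. Choosing $b=\beta$ in the score yields
$$Ee^{R_i(S)}\le\sum_{\ell\in\ell(V)}e^{-\|\ell\|_1/N}.$$

Every $\ell\in\ell(V)$ has $\|\ell\|_1/N\ge\mathcal E_i-1$. By Lemma 3, at most $(5pN^2j)^{2s}$ of them have $j-1\le\|\ell\|_1/N<j$. Let $j_0$ be the least positive integer exceeding $\mathcal E_i-1$. Then $j_0+4s\le5(s+\mathcal E_i)$, and $(j_0+l)^{2s}\le(j_0+4s)^{2s}e^{l/2}$ for $l\ge0$. Hence
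$$
Ee^{R_i(S)}\le\sum_{j\ge j_0}(5pN^2j)^{2s}e^{1-j}
\le\frac{e^2}{1-e^{-1/2}}\{25pN^2(s+\mathcal E_i)\}^{2s}e^{-\mathcal E_i}.
$$
Apply (7), using $W_i\ge\mathcal E_i$ and $1+e^3/(1-e^{-1/2})<64\le8^{2s}$. ∎

### Proof of Lemma 5

Scale to $\sigma_*=1$ and put $\gamma=(8\bar qn)^{-2}$. Apply the logarithmic bound of Lemma 1 for $u\ge\sqrt\gamma$, and the quadratic bound for $u<\sqrt\gamma$. This gives
$$h(u+\gamma)\le h(u)+2\bar q\sqrt\gamma\le h(u)+1/n\qquad(u\ge0).\tag{9}$$

Let $k(v)=\#\{j:|v_j|\ge a\}$ and $l(v)=\#\{j:0<|v_j|<a\}$. Then
$$v\in V\iff k(v)\ge1\ \text{ and }\ k(v)+2l(v)\le2s.\tag{10}$$
Indeed, a coordinate at which the two supports differ is counted by $k$, and a coordinate counted by $l$ must lie in both supports. Conversely, one can put the small coordinates in both supports and divide the large ones as evenly as possible between them.

Put $\Gamma=sn^B/\gamma$ and $r_*=\lceil\log_2(4s)\rceil$. If $\|v\|_\infty\le a\Gamma^{r_*}$, take $v'=v$. Otherwise, for $0\le r\le r_*$, define
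$$z_r=\|v\|_\infty\Gamma^{-r}>a,\qquad k_r=\#\{j:a\le|v_j|<z_r\}.$$
Some $r<r_*$ has $k_r\le2k_{r+1}$, since otherwise $k_0\ge2^{r_*}-1>2s$. For this $r$, delete the coordinates of $v$ smaller in magnitude than $z_{r+1}$, and multiply by $a/z_r<1$. The resulting vector $v'$ has
$$k(v')=k(v)-k_r\ge1,\qquad l(v')=k_r-k_{r+1}.$$
Thus $k(v')+2l(v')\le k(v)$, and $v'\in V$ by (10).

After scaling, each deleted coordinate is smaller than $a/\Gamma$. So $|x_t^Tv'|/2\le|x_t^Tv|/2+\gamma$, and (9) applies. In both cases $|x_t^Tv'|/2\le sn^B\Gamma^{r_*}$, and Lemma 1 gives $h(x_t^Tv'/2)\le C\Lambda$. ∎

### Proof of Lemma 6

Put $g_t(v)=\min\{\Lambda_0,\lfloor nh(x_t^Tv/2)\rfloor/n\}$. The vector $v'$ of Lemma 5 satisfies $h(x_t^Tv'/2)\le g_t(v)+2/n$. Therefore
$$\mu(v):=\frac1m\sum_{t=1}^ng_t(v)\ge\frac{\mathcal E-2}m\qquad(v\in V).$$
By Lemma 3, there are at most $(5pn^2\Lambda_0)^{2s}$ distinct vectors $g(v)$.

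A random variable $g\in[0,\Lambda_0]$ satisfies $\log Ee^{-\theta g}\le(-\theta+\theta^2\Lambda_0/2)Eg$ for $\theta\ge0$. Sampling without replacement does not increase exponential moments of a sum [21, Theorem 4]. Chernoff's bound therefore gives
$$P\Big(\sum_{t\in I_i}g_t(v)<\mu(v)-\sqrt{2\Lambda_0x\mu(v)}\Big)\le e^{-x}.$$
Take $x=2s\log(5pn^2\Lambda_0)+\log(mn)$, and apply a union bound over $i$ and $g(v)$.

The function $\mu-\sqrt{2\Lambda_0x\mu}$ increases wherever it is positive, and $\Lambda_0x\le C\Delta$. Hence $\mathcal E_i\ge(\mathcal E-2)/m-C\sqrt{\Delta\mathcal E/m}$ for all $i$. The term $2/m$ is absorbed if $\mathcal E/m\ge\Delta$. Otherwise the lemma is trivial. ∎

### Proof of Lemma 7

Work on one subset with $\sigma=1$. All constants depend only on $\kappa$ and $K$. Every $v\in V$ is $2s$-sparse with $\|v\|_2\ge a$, and $ae_1\in V$. So A.4 gives
$$\kappa^2Na^2/8\le G_i\le K^2Na^2/2\le W_i.\tag{11}$$
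By (5), $Na^2\to\infty$ and eventually $\delta^2\le2a\to0$. Call an event *likely* if its complement has probability at most $Ce^{-2W_i}$. Put $S_0=S\cup\{0\}$.

**Part I: a uniform bound.** Let $\zeta_t$ be independent, centered and bounded by a constant. Then it is likely that
$$
\Big|\frac1N\sum_t\zeta_t(Zu)_t(Zu')_t\Big|\le C\delta\|u\|_*\|u'\|_*\quad\text{for all }u,u'.\tag{12}
$$
For fixed $s$-sparse unit vectors, A.4 gives $\sum_t(Zu)_t^2(Zu')_t^2\le16K^4N$. Apply Hoeffding's inequality, with a union bound over the at most $\{9(p+1)\}^{2s}$ pairs from $1/4$-nets of the coordinate spheres. Since $N\delta^2=Na^2+s\log p$, this proves (12) for $s$-sparse vectors.

For general $u$, sort the coordinates by magnitude and cut them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|u\|_*$, so bilinearity gives (12). Taking $u'=e_0$ gives the corresponding linear bound.

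**Part II: the Huber fit.** Let $\psi(z)=\max\{-\omega,\min(z,\omega)\}$, with $\omega\ge4$. Then $E\psi(\epsilon-\omega/4)\le-\omega/4+E|\epsilon|\le0$, and similarly $E\psi(\epsilon+\omega/4)\ge0$. Choose $|\mu|\le\omega/4$ with $E\psi(\epsilon-\mu)=0$, and put $\theta^*=(\mu,\beta)$. By Part I, we can fix $C_0$ so that it is likely that
$$N^{-1}|\psi(\epsilon-\mu)^TZu|\le C_0\delta\|u\|_*\quad\text{for all }u.$$

Let $u$ be the fitted vector minus $\theta^*$. If $\|u\|_*>1$, shrink it to norm one. By convexity, the objective at $\theta^*+u$ is no larger than at $\theta^*$. Let $\mathcal B(u)\ge0$ be the remainder of the average Huber loss after its linear term at $\theta^*$. Then
$$
\mathcal B(u)\le C_0\delta\|u\|_*+\frac{2C_0\delta}{\sqrt s}\big(2\|u_{S_0}\|_1-\|u\|_1\big)
\le C_0\delta\Big(7\|u\|_2-\frac{\|u\|_1}{\sqrt s}\Big).
$$
Thus $u$ lies in the cone of A.4, and $\|u\|_*\le8\|u\|_2$.

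Call a row bad if $|\epsilon_t|>\omega/4$ or $|(Zu)_t|>\omega/2$. By Chebyshev's and Hoeffding's inequalities, the fraction $\gamma$ of bad rows is at most $(32+4K^2)/\omega^2$, except with probability $e^{-cN}$. This event is likely because $W_i=o(N)$. On the other rows the loss is quadratic between $\theta^*$ and $\theta^*+u$. Cauchy–Schwarz gives
$$2\mathcal B(u)\ge\|Zu\|_{(2)}^2-\sqrt\gamma\,\|Zu\|_{(4)}^2\ge(\kappa^2-64K^2\sqrt\gamma)\|u\|_2^2.$$
Fix $\omega$ so that the last bracket is at least $\kappa^2/2$. Then $\|u\|_*\le C\delta<1$, so no shrinking took place. With $d=X(\hat\beta-\beta)$, we obtain
$$\|\hat\beta-\beta\|_*\le C\delta,\qquad\|d\|_{(4)}\le C\delta.\tag{13}$$

**Part III: the pseudo-responses.** Put
$$c_*=E(1+\epsilon^2)^{-1},\quad \zeta_t=(1+\epsilon_t^2)^{-1}-c_*,\quad\mu'=E\arctan\epsilon,\quad\nu_t=\arctan\epsilon_t-\mu'.$$
Jensen's inequality gives $c_*\ge1/2$. Since $\hat e=\epsilon-d$, (12) and (13) make it likely that $|\hat c-c_*|\le C\delta$, and hence that $\hat c\ge1/4$. Taylor's formula gives
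$$\tilde Y=X\beta+(\mu'\mathbf 1+\nu+r)/\hat c,\qquad r_t=(\hat c-c_*-\zeta_t)d_t+O(d_t^2).$$
By (12), (13) and Cauchy–Schwarz, $N^{-1}|r^TZu|\le C\delta^2\|u\|_*\le Ca\|u\|_*$ for all $u$.

Let $\Pi$ be the projection on the columns of $Z_{S_0}$. Consider the convex set
$$
\mathcal C=\big\{z:\ \|(Z_{S_0}^TZ_{S_0})^{-1}Z_{S_0}^Tz\|_\infty\le a/16,\ \ \|Z^T(I-\Pi)z\|_\infty/N\le\lambda/8\big\}.
$$
Its $O(p)$ defining functionals have Euclidean norm at most $C/\sqrt N$. Hoeffding's inequality and (5) give $P(\nu\in\mathcal C)\ge1/2$ eventually.

The coordinates of $\nu$ are independent and lie in an interval of length $\pi$. Talagrand's convex distance inequality [22, Theorem 4.1.1] therefore gives
$$P(\operatorname{dist}(\nu,\mathcal C)>x)\le2e^{-x^2/(4\pi^2)}.$$
So it is likely that $\nu=\nu^0+\nu^1$ with $\nu^0\in\mathcal C$ and $\|\nu^1\|_2\le Ca\sqrt N$.

Put $\nu^\perp=(I-\Pi)\nu^0/\hat c$ and $r'=(r+\nu^1)/\hat c$. Then $\tilde Y=Z\theta^o+\nu^\perp+r'$, where

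- $\theta^o$ is supported on $S_0$, and $|\theta^o_j-\beta_j|\le a/4$ for $j\ge1$;
- $Z_{S_0}^T\nu^\perp=0$ and $\|Z^T\nu^\perp\|_\infty/N\le\lambda/2$;
- $N^{-1}|r'^TZu|\le C_1a\|u\|_*$ for all $u$.

**Part IV: the pilot signs.** Take $s_0$ so that $12C_1a\le\lambda\sqrt{s_0}$, and suppose $s\ge s_0$. Consider a stage of step 3 with $f=|F\triangle S|\le s$. This holds at the first stage. Put $u=\theta-\theta^o$ and $U=S_0\cup F$, so that $|U|\le3s$. Comparing the objectives at $\theta$ and $\theta^o$ gives
$$\tfrac12\|Zu\|_{(2)}^2\le\lambda\|u_{F\triangle S}\|_1-\tfrac\lambda2\|u_{U^c}\|_1+C_1a\|u\|_*.$$
Since $\|u\|_*\le3\|u\|_2+\|u_{U^c}\|_1/\sqrt s$, it follows that
$$\tfrac12\|Zu\|_{(2)}^2+\tfrac\lambda4\|u_{U^c}\|_1\le(\lambda\sqrt f+3C_1a)\|u\|_2.$$
Thus $\|u_{U^c}\|_1\le5\sqrt s\|u\|_2$ and $\|u\|_1\le7\sqrt s\|u\|_2$. Condition A.4 now gives $\|u\|_2\le a\sqrt f/8+Ca$.

Each coordinate whose thresholded sign is wrong has $|u_j|\ge a/4$. The number of wrong signs, and hence the next value of $f$, is therefore at most $16\|u\|_2^2/a^2\le f/2+C_2$. Enlarge $s_0$ to at least $2C_2$, so that $f\le s$ persists. The last stage then leaves at most $1+2C_2$ wrong signs.

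Take $r_0=\lceil\max(s_0,1+2C_2)\rceil$. On the likely events above, the list in step 4 contains $\eta^*=\operatorname{sgn}\beta$. This is also true when $s<s_0$.

**Part V: the score.** Let $\mathcal N$ be the deterministic set of $s$-sparse sign vectors within Hamming distance $2r_0$ of $\eta^*$ whose support differs from $S$. Then $|\mathcal N|\le(2p+1)^{2r_0}$.

For $\eta'\in\mathcal N$, let $b,b',g$ be the deterministic quantities of step 4 for the pair $(\eta^*,\eta')$. Comparison with $(a\eta^*,a\eta')$ gives
$$2G_i\le\|g\|_2^2\le CNa^2.$$
The two inequalities of A.4 then give $\|b'-b\|_2\le Ca$ and $\|g\|_{(4)}\le Ca$. Also, $Ee^{\min(1,g_t^2\epsilon_t^2)}\le1+2g_t^2$. It is therefore likely that
$$\sum_t\min(1,g_t^2\epsilon_t^2)\le CNa^2\quad\text{for all }\eta'\in\mathcal N.\tag{14}$$

The vectors in $\Theta$ with signs $\eta^*$ form a convex set containing $\beta$. Optimality of $b$ gives $g^TX(\beta-b)\le0$, and hence $g^TX\{\beta-(b+b')/2\}\le-\|g\|_2^2$. With $\chi(z)=\operatorname{arsinh}z-z$, we obtain
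$$
T_i(\eta^*,\eta')\le-\|g\|_2^2+\sum_t\operatorname{arsinh}(g_t\epsilon_t)+\sum_t\{\chi(g_t\epsilon_t-g_td_t)-\chi(g_t\epsilon_t)\}.
$$
Here $|\chi'(z)|\le\min(1,|z|)$, and $\sum_tg_t^2d_t^2\le C\delta^2Na^2$ by (13). By (14) and Cauchy–Schwarz, the last sum is at most
$$\sum_t|g_td_t|\{\min(1,|g_t\epsilon_t|)+|g_td_t|\}\le C\delta Na^2.$$
On a likely event, therefore,
$$R_i(S)\le\max_{\eta'\in\mathcal N}\Big\{\sum_t\operatorname{arsinh}(g_t\epsilon_t)-\|g\|_2^2\Big\}+C\delta Na^2.$$

Finally, $Ee^{\operatorname{arsinh}(g_t\epsilon_t)}\le\sqrt{1+g_t^2}\le e^{g_t^2/2}$. Use (7) on the likely event, and $\xi_i\le W_i$ on its complement. This gives
$$Ee^{\xi_i}\le Ce^{-W_i}+|\mathcal N|\,e^{1+C\delta Na^2-G_i}.$$
The claim follows from (5) and (11). ∎

### Proof of Theorem 2

*(i)* Choose $v\in V$ with $\sum_th(x_t^Tv/2)\le\mathcal E+1$, and let $v'=b'-b$ be its representative from Lemma 5. Put $u_t=x_t^Tv'/2$. For each $t$, choose a law in $\mathcal P$ whose affinity in the definition of $h(u_t)$ is $e^{-h_t}$, with $h(u_t)\le h_t\le h(u_t)+1/n$. Then $h_t\le\Lambda_0+1$ and $\sum_th_t\le\mathcal E+3$.

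If $u_t\ge0$, use this error law under $b$ and its reflection under $b'$. If $u_t<0$, exchange the two. The resulting laws $P_t,P'_t$ of $y_t-x_t^T(b+b')/2$ are reflections of each other, with affinity $e^{-h_t}$.

Under the symmetric probability measure $e^{h_t}\sqrt{dP_t\,dP'_t}$, the variable $L_t=\frac12\log(dP_t/dP_t')$ is symmetric, and $E\cosh L_t=Ee^{L_t}\le e^{h_t}$. The function $\cosh\sqrt z$ is convex, and $\log\cosh z\ge\sqrt{1+z^2}-1$. Jensen's inequality thus gives
$$EL_t^2\le h_t(2+h_t)\le(\Lambda_0+3)h_t.$$

For a set of rows $I$, put $H_I=\sum_{t\in I}h_t$. Any test between the two hypotheses that uses only these responses has maximal error probability at least
$$
\frac12\int\min(dP_I,dP'_I)=\frac12e^{-H_I}Ee^{-|\sum_{t\in I}L_t|}
\ge\frac12\exp\big\{-H_I-\sqrt{(\Lambda_0+3)H_I}\big\}.\tag{15}
$$
The last step uses Jensen's inequality and independence. Taking all rows proves (i).

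*(ii)* Lemma 5 gives $\mathcal E_i\le N\Lambda_0$. Hence $D_i\le C\Delta$, and each weight takes $O(\log n)$ bits. Theorem 1 and Lemma 6 give
$$J\ge\mathcal E-C\sqrt{m\Delta\mathcal E}-Cm\Delta.$$
The last term is absorbed if $m\Delta\le\mathcal E$. Otherwise the asserted bound is trivial.

*(iii)* Choose a feature $j$ at which the supports of $b$ and $b'$ differ. Under at least one of the two hypotheses, machine $i$ misclassifies $j$ with probability at least the bound (15) for $I=I_i$. There is a set $\mathcal J$ of $(m+1)/2$ machines for which this is the same hypothesis. The median fails if they all err.

Each remaining machine has $H_{I_i}\ge\mathcal E_i\ge(1-o(1))\mathcal E/m$, by Lemma 6. Therefore
$$\sum_{i\in\mathcal J}H_{I_i}\le\Big(\frac{m+1}{2m}+o(1)\Big)\mathcal E.$$
Multiply the bounds (15) over $\mathcal J$. The other terms in the exponent total at most $m\log2+\sqrt{m(\Lambda_0+3)(\mathcal E+3)}=o(\mathcal E)$. ∎

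### Proof of Theorem 3

Take $\sigma=1$. Part (i) follows from Lemmas 2 and 7 and from (11). The list in step 4 has at most $(2p+1)^{r_0}$ members, and each optimization in steps 1, 3 and 4 is a convex quadratic program.

For (ii), take $Q=\{2\}$ and display the dependence of the exponents on the signal level. Both $G_i(a)$ and $G(a)$ are proportional to $a^2$. We may therefore compare them at $a'=(\Delta/N)^{1/4}\to0$.

Averaging over subsets shows that the full design satisfies the inequalities of A.4. In particular, A.3 eventually holds at level $a'$ with $B=1$, and
$$\kappa^2na'^2/8\le G(a')\le K^2na'^2/2.$$
For $2s$-sparse $v$, the inequality $\log(1+z)\ge z-z^2/2$ gives
$$\sum_th(x_t^Tv/2)\ge\|Xv\|_2^2/8-Cn\|v\|_2^4.$$

If $v\in V(a')$ has $\|v\|_2\le2Ka'/\kappa$, the right side is at least $G(a')-Cna'^4$. Otherwise, shrink $v$ to norm $2Ka'/\kappa$. This does not increase the left side, and the shrunken vector has $\|Xv\|_2^2/8\ge K^2na'^2/2\ge G(a')$. Thus $\mathcal E(a')\ge(1-o(1))G(a')$, which is of larger order than $m\Delta$. Since $h(u)\le u^2/2$, Lemma 6 gives
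$$G_i(a')\ge\mathcal E_i(a')\ge(1-o(1))G(a')/m\quad\text{for all }i.$$
Together with $\sum_iG_i\le G$, this proves $J=(1-o(1))G$.

With Gaussian errors, the minimax error for testing $b$ against $b'$ is $\Phi(-\|X(b'-b)\|_2/2)$, where $\Phi$ is the normal distribution function. Every selector therefore has worst-case error at least $\Phi(-\sqrt{2G})=e^{-(1+o(1))G}$. ∎

## Appendix B: Assumption justification

**Theorem 4.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, independent of the partition, with the eigenvalues of $\Sigma$ bounded away from zero and infinity.*

*(i) If $s\log p+\log m=o(N)$, then (6) holds with probability tending to one. If also $\Sigma=I$ and $a,\mathcal P$ are fixed, then $\sum_i\mathcal E_i/n$ and $\mathcal E/n$ converge in probability to $Eh(a\zeta/2)$, where $\zeta\sim N(0,1)$.*

*(ii) If $(s\log p+\log m)^2=o(N)$, then the design inequalities of A.4 hold with probability tending to one.*

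### Proof of Theorem 4

*(i)* The sets $\{x:|x^Tv|>z\}$, with $v$ $2s$-sparse and $z\geq 0$, have VC dimension $O(s\log p)$. By the VC law of large numbers [23, Section 8.3] and the bounded differences inequality, their empirical and true probabilities differ by $o_P(1)$, uniformly over the sets and the $m$ subsets. This gives (6).

Now let $\Sigma=I$. Integrate these probabilities over the levels of $h$ up to a fixed height, and then let the height grow. Since $\|v\|_2\ge a$ on $V$, we obtain $\min_i\mathcal E_i/N\ge Eh(a\zeta/2)-o_P(1)$. Conversely, $\sum_i\mathcal E_i\le\mathcal E\le\sum_th(ax_{t1}/2)$, and the ordinary law of large numbers applies.

*(ii)* The Gaussian Chevet inequality [23, Section 8.7] gives
$$E\sup_{\|v\|_*\le1}\|X^{(i)}v\|_4\le C\big(N^{1/4}+\sqrt{s\log p}\big).$$
By Gaussian concentration, all $m$ suprema are $O(N^{1/4})$ with probability tending to one. The intercept adds at most $|u_0|$ to $\|Zu\|_{(4)}$. This proves the upper inequality.

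By [24, Theorem 1], with probability at least $1-Ce^{-cN}$ for each subset,
$$\|X^{(i)}v\|_{(2)}\ge c\|v\|_2-C\sqrt{\log p/N}\,\|v\|_1\quad\text{for all }v.$$
The vectors $\bar x^{(i)}$ of column means satisfy $\sqrt s\max_i\|\bar x^{(i)}\|_\infty=o_P(1)$. Uniformly over $u=(u_0,v)$ in the cone of A.4, it follows that
$$
\|Zu\|_{(2)}^2=u_0^2+2u_0\bar x^{(i)T}v+\|X^{(i)}v\|_{(2)}^2\ge u_0^2+c^2\|v\|_2^2-o_P(1)\|u\|_2^2.
$$
This proves the lower inequality. ∎
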